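# A Short Convergence Proof for the Dimension-Reduced Adaptive Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dimension-Reduced Adaptive Gradient Method (DRAG) moves along an averaged gradient and the previous step, with two stepsizes chosen in a trust region. It is known to have stochastic gradient complexity $\mathcal O(\epsilon^{-4})$ on smooth non-convex problems. However, the existing proof expands the two-direction update and estimates the resulting terms separately, under five conditions on the learning rate. We give a shorter, self-contained proof that never expands the update. A single perfect square controls both the gradient and its moving average for an arbitrary step, and the second direction enters only through one residual. The argument recovers the convergence theorem in full, with smaller constants and fewer conditions. It also covers decreasing learning rates.

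## 1 Introduction

Many stochastic optimizers, including Adam (Kingma & Ba, 2014), follow a moving average of stochastic gradients with stepsizes that depend on the data. Their convergence can be proved by weighing the decrease of the loss against the error of this average (Guo et al., 2021).

DRAG (Anonymous, 2022) adds the previous step as a second search direction, with a random coefficient of either sign. The main result of that paper, its Theorem 1, bounds the mean squared gradient by $\epsilon^2$ and the mean squared moving average by $8\epsilon^2$. Most of its proof is spent on the second direction, whose interactions with the gradient, with the average and with itself are estimated one at a time.

These interactions need not be computed. Let $f$ be $L$-smooth and $0<a\le 1/(2L)$. For any vector $v$ and **any** step $d$,

$$
a\big(\|\nabla f(x)\|^2+\|v\|^2\big)\le 3\big(f(x)-f(x+d)\big)+2a\|v-\nabla f(x)\|^2+\frac3a\|d+av\|^2. \tag{1}
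$$

The left side contains exactly the two quantities to be bounded. On the right, the first term telescopes, the second is the averaging error, and the third is small because of the trust region. Our contributions are the following.

- We prove (1) by exhibiting one square and deduce the main theorem of Anonymous (2022). The whole proof is Appendix A, and it imports no lemma on stochastic optimization.
- The proof uses three of the five original learning-rate conditions, and one more line reduces them to two. The bounds $\epsilon^2$ and $8\epsilon^2$ become $\frac34\epsilon^2$ and $\frac32\epsilon^2$.
- The same estimates give the theorem for decreasing learning rates. With one constant changed, they also cover bias correction, which the original proof leaves out.

## 2 Related Work

The use of the previous step as a search direction goes back to Polyak (1964). DRSOM (Zhang et al., 2022) chooses the gradient and momentum coefficients by a two-dimensional trust-region problem, and DRAG replaces its Hessian by a diagonal matrix built from Adam's second moment. The only earlier proof of DRAG's convergence theorem that we know is in Appendix C of Anonymous (2022).

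That proof follows the short analysis of Adam-type methods by Guo et al. (2021), which adds a descent inequality to the variance recursion of Wang et al. (2017, Lemma 2) and telescopes. We keep this outer scheme. Inequality (7) below is a version of that recursion, rederived in one line, and we claim no novelty for it. The updates treated by Guo et al. have no second direction, so their theorem does not apply to DRAG.

Our change is in the descent step. Inequality (1) is a relative of the one-step inequalities for inexact gradients of Li et al. (2021) and Guo et al. (2021). The idea of comparing the actual direction with the moving average, and the average with the gradient, appears in the error-feedback analysis of Fatkhullin et al. (2023). The useful feature of (1) is that it makes both comparisons in one square and returns $\|v\|^2$, the quantity that controls DRAG's radius, even when the step is not parallel to $v$.

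Short proofs are also available for normalized momentum (Cutkosky & Mehta, 2020) and for trust-region momentum methods with a fixed radius (Kovalev, 2025). They rely on a deterministic bound on the step length and control the first moment of the gradient norm. Here the radius is random and second moments are required.

## 3 Method

We minimize $f:\mathbb R^n\to\mathbb R$ from a fixed point $x_0$, given a stochastic gradient $g_t$ at each iterate $x_t$.

### 3.1 Details of the algorithm

Set $v_0=d_0=0$. For learning rates $\eta_t>0$ and momentum parameters $\beta_t\in[0,1)$, the iteration is

$$
\begin{aligned}
v_{t+1}&=\beta_tv_t+(1-\beta_t)g_t,\\
d_{t+1}&=-\alpha_{1t}v_{t+1}+\alpha_{2t}d_t,\qquad \|d_{t+1}\|\le\eta_t\|v_{t+1}\|,\\
x_{t+1}&=x_t+d_{t+1}.
\end{aligned}\tag{2}
$$

DRAG selects $(\alpha_{1t},\alpha_{2t})$ by minimizing a quadratic model under the norm constraint in (2). Like the original analysis, ours uses only this constraint and assumed bounds on the two coefficients. The coefficients may depend on the whole history, including $g_t$.

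Iteration (2) is the one for which Anonymous (2022) proves its theorems. The pseudocode in that paper also contains bias correction and weight decay, both absent from its proofs. We treat bias correction in Appendix C. Weight decay has to be excluded from the statement: take $f(x)=\frac12\|x-x_0\|^2$ with $x_0\neq0$ and exact gradients. The bound below is then zero, but weight decay moves the iterate away from the minimizer.

### 3.2 Benefits of our argument

**No cross terms** The original proof substitutes the update into the smoothness inequality and obtains six terms. After two weighted AM–GM inequalities, the coefficient of $\|d_t\|^2$ is

$$
\frac{\alpha_{2t}^2}{\alpha_{1t}}+\frac{L\alpha_{2t}^2}{2}+\frac{L^2\alpha_{1t}\alpha_{2t}^2}{1-L\alpha_{1t}},
$$

and each summand is absorbed under its own condition on the learning rate; see equations (5) and (7)–(9) of that paper. In (1), the second direction occurs once, as the residual $d_{t+1}+\alpha_{1t}v_{t+1}=\alpha_{2t}d_t$. The expansion, both cross-term estimates and two of the conditions disappear.

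**One estimate for both conclusions** The gradient and the moving average stay together on the left side, so a single summation bounds both.

**Pathwise treatment of the stepsizes** Inequality (1) is deterministic. We replace the random stepsizes by their bounds before taking expectations, so their correlation with the noise plays no role.

## 4 Convergence analysis in non-convex stochastic optimization

We work in the setting of Anonymous (2022), with the conditioning and the lower bound on $f$ made explicit.

**Definition 1.** *A differentiable function is $L$-smooth if its gradient is $L$-Lipschitz, where $L>0$.*

Integrating the gradient along a segment gives the usual bound $f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac L2\|d\|^2$.

**Assumption 1.** *Let $\mathcal F_t$ be the history before $g_t$ is drawn, which determines $x_t$ and $v_t$.*

- *The function $f$ is $L$-smooth, and $\Delta:=f(x_0)-\inf f$ is finite.*
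- *For all $t$, $\mathbb E[g_t\mid\mathcal F_t]=\nabla f(x_t)$ and $\mathbb E\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.*

**Theorem 1.** *Under Assumption 1, run (2) with $\beta_t=\beta$ and $\eta_t=\eta$. Let $\alpha,G>0$ be constants with $\alpha\le\alpha_{1t}\le\eta G$ and $|\alpha_{2t}|\le\eta G$ for all $t$, and let*

$$
\eta\le\min\left\{\frac1{2LG},\ \Big(\frac{(1-\beta)^2\alpha}{8GL^2}\Big)^{1/3},\ \Big(\frac{\alpha^2}{96G^2}\Big)^{1/4}\right\}. \tag{3}
$$

*Put $C_1=4\Delta$, $C_2=\frac{4\eta G}{\alpha}$ and $C_3=\frac{2\eta G}{\alpha}\mathbb E\|\nabla f(x_0)-(1-\beta)g_0\|^2$. For every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla f(x_t)\|^2+\tfrac12\|v_{t+1}\|^2\Big]\le\frac{3C_1}{4\alpha T}+\frac{C_2(1-\beta)\sigma^2}{2}+\frac{C_3}{(1-\beta)T}. \tag{4}
$$

*In particular, if $1-\beta\le\frac{\epsilon^2}{3C_2\sigma^2}$ and $T\ge\max\big\{\frac{3C_1}{\alpha\epsilon^2},\frac{3C_3}{(1-\beta)\epsilon^2}\big\}$, then*

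$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac34\epsilon^2,\qquad \frac1T\sum_{t=0}^{T-1}\mathbb E\|v_t\|^2\le\frac32\epsilon^2. \tag{5}
$$

**Remark 1.** *The proof is in Appendix A. Theorem 1 of Anonymous (2022) has the same $C_1,C_2,C_3$ and the same requirements on $\beta$ and $T$. It additionally assumes $\eta\le(\frac{\alpha}{48LG^2})^{1/4}$ and $\eta\le(\frac{\alpha}{192L^2G^3})^{1/5}$, and concludes (5) with $\epsilon^2$ and $8\epsilon^2$. It is therefore contained in the statement above. For fixed $G$ and $\alpha/\eta$, taking $1-\beta$ and $\eta$ of order $\epsilon^2$ gives the complexity $\mathcal O(\epsilon^{-4})$.*

**Theorem 2.** *Under Assumption 1, run (2) with $\eta_t=\frac{c_\eta}{\sqrt{t+2}}$ and $1-\beta_t=\frac{Cc_\eta}{\sqrt{t+1}}$. Let $\delta,G>0$ be constants with $\delta\eta_t\le\alpha_{1t}\le G\eta_t$ and $|\alpha_{2t}|\le G\eta_t$ for all $t$. If $C\ge L\sqrt{8G/\delta}$ and $c_\eta\le\min\big\{\frac1{\sqrt2LG},\frac{\delta}{\sqrt{96}\,G}\big\}$, then for every $T\ge 1$,*

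$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla f(x_t)\|^2+\tfrac12\|v_{t+1}\|^2\Big]\le\frac{\sqrt2}{\delta c_\eta\sqrt T}\Big(3\Delta+\frac{2G}{C}\mathbb E\|v_1-\nabla f(x_0)\|^2+2GCc_\eta^2\sigma^2(1+\log T)\Big).
$$

**Remark 2.** *The proof is in Appendix B. This gives both $\mathcal O(\log T/\sqrt T)$ bounds in Theorem 2 of Anonymous (2022), without its last two conditions on $c_\eta$.*

## 5 Conclusion

The second search direction of DRAG can be treated as a residual in an inequality that holds for every step. The convergence theorem then follows from one perfect square, the usual estimate for a moving average, and one summation. As in the original theorem, the bounds on the two stepsizes are hypotheses. We do not derive them from the trust-region subproblem.

## A Proof of Theorem 1

**Lemma 1.** *If $f$ is $L$-smooth and $0<a\le1/(2L)$, then (1) holds for all $x,v,d\in\mathbb R^n$.*

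*Proof.* Write $h=\nabla f(x)$ and $d=-aw$. Smoothness and $La\le\frac12$ give $f(x)-f(x+d)\ge a\big(\langle h,w\rangle-\frac14\|w\|^2\big)$. Hence the right side of (1) minus the left side is at least $a$ times

$$
3\langle h,w\rangle-\tfrac34\|w\|^2+2\|v-h\|^2+3\|v-w\|^2-\|h\|^2-\|v\|^2=\big\|h-2v+\tfrac32w\big\|^2\ge0.\qquad\square
$$

**Proof of Theorem 1**

Write $\theta=1-\beta$, $h_t=\nabla f(x_t)$ and $e_t=v_{t+1}-h_t$. By Assumption 1, the norm constraint in (2) and induction, $x_t$, $h_t$ and $v_t$ are square integrable.

Apply Lemma 1 with $(x,v,d,a)=(x_t,v_{t+1},d_{t+1},\alpha_{1t})$, as the first bound in (3) permits. The residual $d+av=\alpha_{2t}d_t$ has norm at most $\eta^2G\|v_t\|$, and the third bound in (3) says $3\eta^4G^2/\alpha\le\alpha/32$. Thus

$$
\alpha\big(\|h_t\|^2+\|v_{t+1}\|^2\big)\le3\big(f(x_t)-f(x_{t+1})\big)+2\eta G\|e_t\|^2+\frac{\alpha}{32}\|v_t\|^2. \tag{6}
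$$

Next, $e_{t+1}=\beta(v_{t+1}-h_{t+1})+\theta(g_{t+1}-h_{t+1})$. The first summand is $\mathcal F_{t+1}$-measurable and has norm at most $\beta\|e_t\|+L\eta\|v_{t+1}\|$. The second has conditional mean zero. Since $(\beta p+q)^2\le\beta p^2+q^2/\theta$ by convexity,

$$
\mathbb E\|e_{t+1}\|^2\le(1-\theta)\,\mathbb E\|e_t\|^2+\frac{L^2\eta^2}{\theta}\mathbb E\|v_{t+1}\|^2+\theta^2\sigma^2. \tag{7}
$$

Take expectations in (6), add $2\eta G/\theta$ times (7), and sum over $0\le t<T$. The terms in $f$ and in $e$ telescope. The second bound in (3) says $2GL^2\eta^3/\theta^2\le\alpha/4$, and $v_0=0$, so

$$
\alpha\sum_{t=0}^{T-1}\mathbb E\Big[\|h_t\|^2+\big(1-\tfrac14-\tfrac1{32}\big)\|v_{t+1}\|^2\Big]\le3\Delta+\frac{2\eta G}{\theta}\big(\mathbb E\|e_0\|^2+T\theta^2\sigma^2\big). \tag{8}
$$

Dividing by $\alpha T$ gives (4). Under the conditions on $\beta$ and $T$, the right side of (4) is at most $(\frac14+\frac16+\frac13)\epsilon^2=\frac34\epsilon^2$. Since $v_0=0$, (5) follows. $\square$

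**Remark 3.** *The first bound in (3) can also be dropped. Since $\frac L2\le\frac1{4a}+\frac{aL^2}4$ for every $a>0$, the proof of Lemma 1 gives (1) for all $a>0$ once $\frac34aL^2\|d\|^2$ is added on the right. In (6) this adds at most $\frac34GL^2\eta^3\|v_{t+1}\|^2\le\frac{3\alpha}{32}\|v_{t+1}\|^2$. The coefficient of $\|v_{t+1}\|^2$ in (8) becomes $\frac58$, which still gives (4).*

## B Proof of Theorem 2

Keep the notation $h_t,e_t$. Since $\alpha_{1t}\le Gc_\eta/\sqrt2\le1/(2L)$, Lemma 1 gives

$$
\delta\eta_t\big(\|h_t\|^2+\|v_{t+1}\|^2\big)\le3\big(f(x_t)-f(x_{t+1})\big)+2G\eta_t\|e_t\|^2+\frac{3G^2\eta_t}{\delta}\|d_t\|^2. \tag{9}
$$

The last term vanishes at $t=0$. For $t\ge1$ it is at most $\frac{\delta\eta_{t-1}}{32}\|v_t\|^2$, because $\|d_t\|\le\eta_{t-1}\|v_t\|$ and $\eta_t\eta_{t-1}\le c_\eta^2\le\delta^2/(96G^2)$.

Inequality (7) concerns a single step, so it holds with $\eta=\eta_t$ and $\theta=1-\beta_{t+1}=C\eta_t$. Add $2G/C$ times (7) to the expectation of (9) and sum. Using $2GL^2/C^2\le\delta/4$, we obtain

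$$
\delta\sum_{t=0}^{T-1}\eta_t\,\mathbb E\Big[\|h_t\|^2+\tfrac12\|v_{t+1}\|^2\Big]\le3\Delta+\frac{2G}{C}\mathbb E\|e_0\|^2+2GC\sigma^2\sum_{t=0}^{T-1}\eta_t^2.
$$

The theorem follows from $\eta_t\ge c_\eta/\sqrt{2T}$ for $t<T$ and $\sum_{t<T}\eta_t^2\le c_\eta^2(1+\log T)$. $\square$

## C How bias correction changes the bound

Suppose that the step and the radius use $\hat v_{t+1}=v_{t+1}/(1-\beta^{t+1})$ in place of $v_{t+1}$.

**Corollary 1.** *Assume the hypotheses of Theorem 1, including those on $\beta$ and $T$, with $C_3$ replaced by $6\eta G\sigma^2/\alpha$. Then the bias-corrected iteration satisfies (5) with right sides $\epsilon^2$ and $2\epsilon^2$.*

*Proof.* Let $\theta=1-\beta$ and $\hat v_0=0$. We have $\hat v_{t+1}=(1-\theta_t)\hat v_t+\theta_tg_t$, where

$$
\theta_t=\frac1{1+\beta+\dots+\beta^t},\qquad 0\le\theta_t-\theta=\frac{\beta^{t+1}}{1+\beta+\dots+\beta^t}\le\frac1{t+1}.
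$$

So the corrected method is an instance of (2) with $\hat v$ in place of $v$. With $e_t=\hat v_{t+1}-h_t$, inequality (6) is unchanged. Since $\theta_{t+1}\ge\theta$, inequality (7) holds with its last term replaced by $\theta_{t+1}^2\sigma^2$. Also $\hat v_1=g_0$, so $\mathbb E\|e_0\|^2\le\sigma^2$. The last parenthesis in (8) is therefore replaced by

$$
\mathbb E\|e_0\|^2+\sigma^2\sum_{t=1}^{T}\theta_t^2\le\sigma^2\Big(1+2T\theta^2+2\sum_{t\ge1}\frac1{(t+1)^2}\Big)\le\sigma^2\big(3+2T\theta^2\big).
$$

With the new $C_3$, this yields

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|h_t\|^2+\tfrac12\|\hat v_{t+1}\|^2\Big]\le\frac{3C_1}{4\alpha T}+C_2\theta\sigma^2+\frac{C_3}{\theta T}\le\frac{11}{12}\epsilon^2.
$$

The claim follows because $\|v_t\|\le\|\hat v_t\|$ and $v_0=0$. $\square$
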